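# THE MULTIPLICATIVE BARRIER FUNCTION METHOD JUSTIFIED BY CONTRACTION TOWARDS AN OPTIMUM POINT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

where $f,-g_1,\dots,-g_m$ are convex functions of class $C^1$ on $R^n$. Write $X$ for the feasible set, $\operatorname{Int}X=\{x\mid g_i(x)>0,\ i=1,\dots,m\}$, $\mu^*$ for the optimum value and $X^*$ for the set of optimum points. The standing assumptions are those of Dumitru and Luban [3], who work in class $C^2$:

a) $\operatorname{Int}X\ne\emptyset$; b) $f>\mu^*$ on $\operatorname{Int}X$; c) $X^*$ is nonempty and bounded.

The set $X$ may be unbounded. For $q>0$, $\mu\le\mu^*$ and $x\in\operatorname{Int}X$ put

$$\Phi(x,\mu)=\frac{(f(x)-\mu)^p}{G(x)},\qquad G=\prod_{i=1}^m g_i^{\,q},\qquad r=mq. \tag{2}$$

The main result of [3] is that (1) can be solved by minimizing $\Phi$ when $p>1+r$. It is spread over Propositions 1–6 and Corollary 1 of that paper, which are gathered here in one statement.

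**Theorem.** *Assume a), b), c). Let $q>0$, $p>r$ and $\theta=r/p$.*

(A) *If $x^k\in\operatorname{Int}X$ and $\Phi(x^k,\mu^*)\to0$, then $\operatorname{dist}(x^k,X^*)\to0$. The converse holds if the $x^k$ lie in a closed convex polyhedron $S\subset X^*\cup\operatorname{Int}X$.*

(B) *For $\mu<\mu^*$, the function $\Phi(\cdot,\mu)$ attains its minimum on $\operatorname{Int}X$, and every minimizer $x$ satisfies*

$$f(x)-\mu^*\le\frac{r}{p-r}\,(\mu^*-\mu). \tag{3}$$

(C) *Start from $\mu^0<\mu^*$. As long as $\mu^k<\mu^*$, take any minimizer $x^k$ of $\Phi(\cdot,\mu^k)$ and set*

$$\mu^{k+1}=\mu^k+(1-\theta)\,(f(x^k)-\mu^k). \tag{4}$$

*Then $0\le\mu^*-\mu^{k+1}<\theta(\mu^*-\mu^k)$. Either $\mu^*$ is reached in finitely many steps, or $\mu^k$ increases strictly to $\mu^*$ and $\operatorname{dist}(x^k,X^*)\to0$.*

(D) *Each $x^k$ yields a feasible point of the Wolfe dual with value $\mu^{k+1}$. As $\mu<\mu^*$ increases, both the minimum of $\Phi(\cdot,\mu)$ and the value of $f$ at a minimizer decrease strictly.*

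(E) *If $p>1+r$ and $\mu\le\mu^*$, then $\Phi(\cdot,\mu)$ is convex. It is strictly convex if and only if*

d) *there is no nondegenerate segment in $\operatorname{Int}X$ on which $f,g_1,\dots,g_m$ are all constant.*

*Under* d) *the minimizer in* (B) *is therefore unique.*

The statement corrects [3] in two places. Strict convexity and uniqueness are asserted there without d), and the finite alternative in (C) is not mentioned. Section 6 shows that both corrections are necessary, even for $C^2$ data. Condition d) is automatic for linear, quadratic or other real analytic data, and (A)–(D) do not use it.

The function (2) descends from Huard's method of centres [5] and Karmarkar's potential [8]. Iri and Imai [7] studied it for linear programs with $p=m+1$, $q=1$, and Zhang [12] extended their Newton algorithm to harmonically convex programs. Lower bounds obtained from dual variables appear in Todd and Burrell [11]. The convexity of multiplicative potentials was examined by Imai [6] and, through a generalized perspective operation, by Maréchal [9].

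The only earlier treatment of the whole theorem known to me is [3], which uses three separate arguments. For (A) and for the existence of minimizers it distinguishes bounded from unbounded sequences and, following [4], estimates the growth of $f$ and of each $g_i$ from an interior point. For (3) it passes through the Wolfe dual. For convexity it quotes a criterion for products of powers and a composition theorem.

Here the first two arguments are replaced by one step: *contract towards an optimum point rather than an interior point*. All the estimates then become homogeneous, and what remains is a function of one variable (Proposition 1). This gives the direct part of (A), and all of (B) and (C), with no analysis at infinity, no duality, no derivatives of the data and no convexity of $\Phi$. Part (E) takes one application of the arithmetic–geometric mean inequality.

Several ingredients are borrowed. The inequality for $G$ in (5) is the multiplicative form of a familiar bound for barriers [10, Section 2.3], and the compactness of level sets is classical [4]. Proving convexity by exhibiting a function as an envelope is the quasi-linearization device of [1]; see also [2]. Proposition 5 is the calculation of [3], and Proposition 6 rearranges its comparison argument. No proof below relies on these references.

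**2. Basic propositions.** Throughout Sections 2 and 3, $p>r$. Put

$$e(x)=f(x)-\mu^*,\qquad d(x)=\operatorname{dist}(x,X^*),\qquad X_t=\{x\in X\mid e(x)\le t\}.$$

The function $G$ is continuous on $X$, positive on $\operatorname{Int}X$ and zero on the rest of $X$. Let $x\in X$, $y\in X^*$, $0<s\le1$ and $z=sx+(1-s)y$. Since $f$ is convex and $g_i(z)\ge sg_i(x)$ by concavity,

$$e(z)\le s\,e(x),\qquad G(z)\ge s^r\,G(x). \tag{5}$$

We recall why c) implies that *each $X_t$ is compact, and $e(x^k)\to0$ forces $d(x^k)\to0$ for $x^k\in X$*. Given $\varepsilon>0$, choose $\eta>0$ with $e\ge\eta$ on the compact set $\{z\in X\mid d(z)=\varepsilon\}$. If $d(x)\ge\varepsilon$, take $y\in X^*$ nearest to $x$ and $s=\varepsilon/d(x)$. Then $d(z)=\varepsilon$, so $\eta\le s\,e(x)$. Thus $d\le\varepsilon\max\{1,e/\eta\}$ on $X$, which gives both claims.

For $t>0$ we may therefore define $M(t)=\max_{X_t}G$. It is positive, by (5) with $x\in\operatorname{Int}X$ and $s$ small.

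**Proposition 1.** *Let $\delta=\mu^*-\mu\ge0$, $t>0$ and $t\ge r\delta/(p-r)$. Then*

$$\Phi(x,\mu)>\frac{(\delta+t)^p}{M(t)}\qquad\text{for all } x\in\operatorname{Int}X\setminus X_t. \tag{6}$$

*Proof.* Take $s=t/e(x)<1$ in (5). Then $z\in X_t$, so $s^rG(x)\le M(t)$. Hence

$$\Phi(x,\mu)\ \ge\ \frac{(\delta+e(x))^p}{e(x)^r}\cdot\frac{t^r}{M(t)}\ >\ \frac{(\delta+t)^p}{M(t)},$$

because the logarithmic derivative $p/(\delta+\tau)-r/\tau$ of $(\delta+\tau)^p/\tau^r$ is positive for $\tau>t$. ∎

The case $\delta=0$ settles the problem with known optimum value.

**Proposition 2.** *Assertion* (A) *holds.*

*Proof.* Let $\Phi(x^k,\mu^*)\to0$ and $t>0$. By (6), $x^k\in X_t$ for all large $k$. So $e(x^k)\to0$, and $d(x^k)\to0$.

Conversely, let $x^k\in S\cap\operatorname{Int}X$ and $d(x^k)\to0$. The sequence is bounded, so after intersecting with a cube we may take $S$ to be a polytope. Its vertices outside $X^*$ have a compact convex hull $V\subset\operatorname{Int}X$. Since $X^*$ is convex and $x^k\notin X^*$, we can write $x^k=s_kv^k+(1-s_k)y^k$ with $v^k\in V$, $y^k\in X^*$ and $0<s_k\le1$. By (5),

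$$s_k^r\min_VG\le G(x^k),\qquad \Phi(x^k,\mu^*)\le s_k^{p-r}\max_V\Phi(\cdot,\mu^*).$$

By b), $G$ vanishes on the compact set $X^*$. Hence $G(x^k)\to0$, so $s_k\to0$ and $\Phi(x^k,\mu^*)\to0$. ∎

**Proposition 3.** *Let $p>1+r$ and $\mu\le\mu^*$. For $x,y\in\operatorname{Int}X$, $0<\lambda<1$ and $z=\lambda x+(1-\lambda)y$,*

$$\Phi(z,\mu)\le\lambda\Phi(x,\mu)+(1-\lambda)\Phi(y,\mu),$$

*with equality exactly when $f,g_1,\dots,g_m$ are constant on $[x,y]$. Thus* (E) *holds.*

*Proof.* Let $a,b_i,c$ be the functions $f-\mu$, $g_i$, $\Phi(\cdot,\mu)$ on $\operatorname{Int}X$, each divided by its value at $z$. Put $\kappa=p-1-r>0$. The weighted arithmetic–geometric mean inequality gives

$$a=c^{1/p}\cdot\prod_i b_i^{\,q/p}\cdot1^{\kappa/p}\le\frac1p\Big(c+q\sum_i b_i+\kappa\Big),$$

with equality only where $c=b_1=\dots=b_m=1$, and hence $a=1$. So $c$ majorizes the convex function $h=pa-q\sum_i b_i-\kappa$, and

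$$\lambda c(x)+(1-\lambda)c(y)\ge\lambda h(x)+(1-\lambda)h(y)\ge h(z)=1.$$

This is the required inequality. If it is an equality, each of the convex functions $f,-g_i$ takes the same value at $x$, $z$ and $y$, and is therefore constant on $[x,y]$. The converse is clear. ∎

Real analytic data that are constant on a segment of $\operatorname{Int}X$ are constant on the whole line through it. That line would lie in a compact set $X_t$, so such data always satisfy d). The condition also holds whenever one of $f,-g_i$ is strictly convex.

**3. The convex problem with unknown optimum value.** We now use Proposition 1 with $\delta>0$. It gives existence and the error estimate together.

**Proposition 4.** *Assertion* (B) *holds.*

*Proof.* Let $\delta=\mu^*-\mu$ and $t=r\delta/(p-r)$. At a point of $X_t$ where $G=M(t)$ we have $\Phi\le(\delta+t)^p/M(t)$. By (6), this point is strictly better than every point of $\operatorname{Int}X\setminus X_t$. So the minimizers of $\Phi(\cdot,\mu)$ are exactly the maximizers of the continuous function $G/(f-\mu)^p$ on the compact set $X_t$. These exist, and their membership in $X_t$ is (3). ∎

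**Corollary 1.** *Assertion* (C) *holds. Moreover, $f(x^k)-\mu^k\le\theta^k(\mu^*-\mu^0)/(1-\theta)$ whenever $x^k$ is defined.*

*Proof.* Put $\delta_k=\mu^*-\mu^k$. By (4), b) and (3),

$$\delta_{k+1}=\theta\delta_k-(1-\theta)e(x^k),\qquad 0<(1-\theta)e(x^k)\le\theta\delta_k.$$

Hence $0\le\delta_{k+1}<\theta\delta_k$ and $f(x^k)-\mu^k=\delta_k+e(x^k)\le\delta_k/(1-\theta)$. If the process is infinite, then $\delta_k\to0$ and $e(x^k)\to0$, so $d(x^k)\to0$. ∎

If some $\mu^k$ equals $\mu^*$, the next minimization solves (1). Indeed, letting $s\to0$ in (5) shows that $\inf\Phi(\cdot,\mu^*)=0$, so every minimizing sequence approaches $X^*$ by (A).

The convergence of the method is now established. The next two propositions give (D), the only part that uses differentiability. Let $L(x,u)=f(x)-\sum_i u_ig_i(x)$. A pair $(x,u)$ is feasible for the Wolfe dual if $u\ge0$ and $\nabla_xL(x,u)=0$, and its value is $L(x,u)$.

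**Proposition 5.** *Let $\mu<\mu^*$, let $x$ minimize $\Phi(\cdot,\mu)$, and put $u_i=q(f(x)-\mu)/(p\,g_i(x))$. Then $(x,u)$ is dual feasible, with value $\mu+(1-\theta)(f(x)-\mu)$.*

*Proof.* Clearly $u>0$. As $\operatorname{Int}X$ is open, $\nabla_x\log\Phi(x,\mu)=0$, which reads $\nabla f(x)=\sum_i u_i\nabla g_i(x)$. Finally, $\sum_i u_ig_i(x)=\theta(f(x)-\mu)$. ∎

**Proposition 6.** *Let $\mu<\nu<\mu^*$, and let $x$ and $y$ minimize $\Phi(\cdot,\mu)$ and $\Phi(\cdot,\nu)$ respectively. Then $\Phi(y,\nu)<\Phi(x,\mu)$ and $f(y)<f(x)$.*

*Proof.* We have $\Phi(\cdot,\nu)=w(f)\,\Phi(\cdot,\mu)$, where $w(\tau)=((\tau-\nu)/(\tau-\mu))^p$ satisfies $0<w<1$ and $w'>0$ for $\tau>\nu$. Since $f$ is convex and $f(x)>\mu^*$, we have $\nabla f(x)\ne0$. Thus $\nabla_x\Phi(x,\nu)=w'(f(x))\,\Phi(x,\mu)\,\nabla f(x)\ne0$, so $x$ does not minimize $\Phi(\cdot,\nu)$. Both claims now follow from

$$w(f(y))\,\Phi(x,\mu)\le\Phi(y,\nu)<\Phi(x,\nu)=w(f(x))\,\Phi(x,\mu).\qquad∎$$

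This completes the proof of the Theorem.

**4. The barrier function of sum type.** Section 4 of [3] treats

$$\psi(x,\mu)=\sum_{i=1}^m\frac{(f(x)-\mu)^p}{g_i(x)^q}.$$

The proofs above cover it too.

**Proposition 7.** *The Theorem holds with $\psi$ in place of $\Phi$ and with $r=q$.*

*Proof.* We have $\psi=(f-\mu)^p/G$, where now $G=(\sum_i g_i^{-q})^{-1}$ on $\operatorname{Int}X$. Set $G=0$ on the rest of $X$. This function is continuous because $0\le G\le\min_i g_i^q$, and it satisfies (5) with $r=q$ because $g_i(z)\ge sg_i(x)$. It is positive and differentiable on $\operatorname{Int}X$. Propositions 1, 2, 4, 6 and Corollary 1 use nothing else about $G$.

The proof of Proposition 5 applies with $u_i=q(f(x)-\mu)G(x)/(p\,g_i(x)^{q+1})$. For (E), apply the argument of Proposition 3, with a single constraint, to each term of $\psi$ and add. ∎

**5. On Huard's function.** The same contraction gives Proposition 8 of [3]. Return to $G$ and $r$ as in (2).

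**Proposition 8.** *Let $p,q>0$ and $\delta=\mu-\mu^*>0$. The function $H=(\mu-f)^pG$ attains its maximum on $X_\delta=\{x\in X\mid f(x)\le\mu\}$. Every maximizer $x$ satisfies $f(x)-\mu^*\le r\delta/(p+r)$ and forms a dual feasible pair with $u_i=q(\mu-f(x))/(p\,g_i(x))$.*

*Proof.* The maximum exists by compactness and is positive since $M(\delta/2)>0$. So $x\in\operatorname{Int}X$ and $e(x)<\delta$, and $\nabla\log H(x)=0$ gives dual feasibility.

On $[0,\delta]$ the function $(\delta-\tau)^p\tau^r$ has its only maximum at $t=r\delta/(p+r)$. If $e(x)>t$, then (5) with $s=t/e(x)$ gives $z\in X_t$ and

$$H(z)\ge(\delta-t)^p\,t^r\,G(x)/e(x)^r>H(x),$$

a contradiction. ∎

**6. An example showing the limits of the statement.** On $R^2$ take

$$f(x)=x_1+(\max\{0,|x_2|-1\})^3,\qquad g_1(x)=\dots=g_m(x)=x_1.$$

The functions $f,-g_i$ are convex and of class $C^2$. We have $\mu^*=0$ and $X^*=\{0\}\times[-1,1]$, so a), b), c) hold. For $\mu<0$ and $p>r$, the minimizers of $\Phi(x,\mu)=(f(x)-\mu)^p/x_1^r$ fill the segment

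$$x_1=-r\mu/(p-r),\qquad |x_2|\le1.$$

Thus strict convexity and uniqueness, as stated in Propositions 3 and 4 of [3], fail without a further assumption. Equality holds in (3), so its constant is best possible, and (4) gives $\mu^1=\mu^*$. For $0<p\le r$ the function $\Phi(\cdot,\mu)$ decreases strictly in $x_1$ and has no minimizer, so the condition $p>r$ in (B) cannot be weakened.

**Final Conclusion.** Under a), b), c), the existence of minimizers, the error estimate and the convergence of the multiplicative barrier method all follow from the contraction (5). This holds for the product and the sum type function alike, as soon as $p>r$. The stronger condition $p>1+r$ is used only for convexity, and duality is used only to interpret the update (4).
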